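# Nonextensive Entropic Kernels on Structured Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jensen-Tsallis kernels compare two measures through the entropy of their sum, treating distinct symbols as unrelated. A separate line of work defines entropies that account for a similarity matrix $G$ between symbols. We determine when these entropies still give positive definite kernels. For each entropic index $q\in(0,2)$, the weighted Jensen-Tsallis kernel is positive definite if and only if $G$ is, up to changes of sign, the inverse of an M-matrix. The same criterion holds for the normalized kernel when $G$ has rank at least four. For matrices that meet the criterion, both kernels are positive definite exactly for $q\in[0,2]$. The theorem of Martins et al. (2008) is contained in the case $G=I$.

## 1. Introduction

Documents and images are often represented by measures on an alphabet of words or features, and information theory supplies natural kernels between such measures (Hein & Bousquet, 2005; Cuturi *et al.*, 2005). Martins *et al.* (2008; 2009) used Tsallis entropies to construct two families of weighted Jensen-Tsallis (JT) kernels, $\widetilde k_q$ and its normalized version $k_q$. Their main theorem (2008, Prop. 10) says that $\widetilde k_q$ is positive definite (pd) for $q\in[0,2]$ and that $k_q$ is pd for $q\in[0,1]$.

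These kernels ignore any resemblance between symbols. One remedy is to embed the symbols as unit vectors and to take the entropy of the second moment matrix of a measure (Sanchez Giraldo *et al.*, 2015; Bach, 2022; Hoyos-Osorio & Sanchez-Giraldo, 2023). These matrices need not commute, so the scalar proof no longer applies.

The corresponding matrix divergences are squared metrics for $q\in(0,2]$ (Virosztek, 2021; Sra, 2019). These metrics are Hilbertian on commuting states and on pure states (Briët & Harremoës, 2009), and on $2\times2$ density matrices (Carlen, Lieb and Seiringer; see Virosztek, 2021). In a related direction, Heinävaara (2025) embeds real planes of Schatten classes isometrically in $L_p$. On the negative side, Zhang (2026) showed by a certified numerical example that the case $q=1$ is not Hilbertian on positive $2\times2$ matrices or on $3\times3$ density matrices. To our knowledge, the similarity matrices for which the JT theorem holds have not been identified.

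Our contributions are:

- We classify all pairs $(G,q)$, with $G$ real and $q\ge0$, for which $\widetilde k_q$ is pd. For $q\in(0,2)$ the condition does not depend on $q$: the matrix $G$ must be *balanced*, meaning that $G^{-1}$ exists and has nonpositive off-diagonal entries after a change of signs.
- For balanced $G$, including $G=I$, we show that both $\widetilde k_q$ and $k_q$ are pd exactly for $q\in[0,2]$. If the graph of $G^{-1}$ is connected and $q\in(0,2)$, they are strictly pd, which the original $\widetilde k_q$ is not.
- We show that normalization does not enlarge the class: if $G$ has rank at least four, $k_q$ is pd only when $\widetilde k_q$ is. We also extend Zhang's negative result to every $q\in(0,2)$, without numerical computation.

Balance is the criterion of Griffiths (1984) and Bapat (1989) for infinite divisibility of squared Gaussian vectors. Its sufficiency here follows by combining their condition with a known integral representation. Most of the work goes into necessity. The JT kernel is an average of log-determinant kernels over all scales, and an average of indefinite kernels can be pd, so their theorem does not give the converse.

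Sec. 2 defines the entropies and Sec. 3 discusses balanced matrices. Sec. 4 develops two analytic tools. The kernels are classified in Sec. 5, examples follow in Sec. 6, and Sec. 7 concludes.

## 2. Tsallis Entropies on Structured Alphabets

Represent the symbols $1,\dots,n$, where $n\ge2$, by unit vectors $v_1,\dots,v_n$ spanning a real Euclidean space. Their Gram matrix $G$ is the *similarity matrix*. For a measure $x\in\mathbb R^n_+$, write

$$|x|\triangleq\sum_i x_i,\qquad D_x\triangleq\operatorname{diag}(x),\qquad \Sigma_x\triangleq\sum_i x_i v_iv_i^{T}.$$

Symbols with parallel vectors can be merged without changing $\Sigma_x$, so we assume that no two vectors are parallel. We write $e_i$ for the unit mass at $i$, $\mathbf 1$ for a vector of ones, and $\mathbb P^{n-1}$ for the probability simplex.

For $q\ge0$ and $s>0$, let $f(s)=(s^q-s)/(q-1)$, read as $s\ln s$ when $q=1$, and let $f(0)=0$. The *Tsallis entropy relative to $G$* is $S_q^G\triangleq-\Phi$, where

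$$\Phi(x)\triangleq\operatorname{tr}f(\Sigma_x).$$

For $G=I$ this is the usual Tsallis entropy of an unnormalized measure. The function $\Phi$ is smooth on $\mathbb R^n_{++}$, where $\Sigma_x$ is invertible. Since $\operatorname{tr}\Sigma_x=|x|$, it obeys the denormalization formula

$$\Phi(cx)=c^q\Phi(x)+f(c)|x|,\qquad c>0. \tag{1}$$

The next representation is of the type used by Virosztek (2021) and Sra (2019). Throughout, $M\triangleq G^{-1}$ when the inverse exists, and $\lambda>0$ is the least eigenvalue of $M$. Constants $C$ depend only on $G$, $q$ and the order of differentiation.

**Proposition 1** *Let $q\in(0,2)$ and $L_t(x)\triangleq-\ln\det(I+\Sigma_x/t)$. There are constants $\kappa_q\in\mathbb R$ and $c_q>0$ such that*

$$\Phi(x)=\kappa_q|x|+c_q\int_0^\infty\Big[\frac{|x|}{1+t}+L_t(x)\Big]t^{q-1}dt. \tag{2}$$

*If $G$ is invertible, $x\in\mathbb R^n_{++}$, and $\gamma$ is a multi-index with $|\gamma|\ge2$, then*

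$$\partial^\gamma\Phi(x)=c_q\int_0^\infty\partial^\gamma L_t(x)\,t^{q-1}dt,\qquad |\partial^\gamma L_t(x)|\le C\prod_i(t+x_i)^{-\gamma_i}. \tag{3}$$

*Proof:* The function $s\mapsto\int_0^\infty[s/(1+t)-\ln(1+s/t)]t^{q-1}dt$ is continuous on $\mathbb R_+$ and vanishes at $0$. Its second derivative is $\Gamma(q)\Gamma(2-q)s^{q-2}$, while $f''(s)=qs^{q-2}$. After multiplication by $c_q=q/(\Gamma(q)\Gamma(2-q))$, it therefore differs from $f$ by a linear function. Summing over the eigenvalues of $\Sigma_x$ gives (2).

If $G$ is invertible, the identity $\det(I+\Sigma_x/t)=\det(I+GD_x/t)$ gives

$$L_t(x)=\ln\det(tM)-\ln\det(tM+D_x). \tag{4}$$

Put $R=(tM+D_x)^{-1}$. Then $\partial_iL_t=-R_{ii}$ and $\partial_iR_{jk}=-R_{ji}R_{ik}$. Hence $\partial^\gamma L_t$ is a signed sum of cyclic products $R_{i_1i_2}\cdots R_{i_ri_1}$, in which $i$ occurs $\gamma_i$ times among $i_1,\dots,i_r$. The bound in (3) follows from $R\preceq(\lambda tI+D_x)^{-1}$ and $|R_{ij}|\le\sqrt{R_{ii}R_{jj}}$.

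Since $G_{ii}=1$, the first derivatives $(1+t)^{-1}-R_{ii}$ of the bracket in (2) are $O((1+t)^{-2})$, locally uniformly in $x$. These bounds justify differentiation under the integral. □

## 3. Balanced Similarity Matrices

**Definition 1** *The matrix $G$ is* balanced *if it is invertible and there are signs $\sigma_i\in\{\pm1\}$ with $\sigma_i\sigma_jM_{ij}\le0$ for all $i\ne j$.*

Up to diagonal scaling, these are the Green functions of transient symmetric Markov chains (Eisenbaum & Kaspi, 2006). Replacing $v_i$ by $\sigma_iv_i$ leaves $\Sigma_x$ unchanged, so we may change signs freely.

The *graph of $M$* joins $i\neq j$ when $M_{ij}\ne0$. A cycle is *negative* if the product of $-M_{ij}$ over its edges is negative. By fixing the signs along a spanning forest, one sees that an invertible $G$ is balanced exactly when there is no negative cycle (Harary, 1953).

A shortest negative cycle has no chord, because a chord would split it into two shorter cycles, one of them negative. This reduction is also used for Gaussian squares; see Zhao (2026, Sec. 13), who treats singular covariances as well.

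The following proposition is the sufficiency half of the Griffiths-Bapat theorem. The measure in it comes from the occupation times of Markov loops (Le Jan, 2011). We include the short proof.

**Proposition 2** *If $G$ is balanced, there is a positive measure $\Lambda$ on $\mathbb R^n_+$ such that*

$$\ln\det(I+\Sigma_x)=\int\big(1-e^{-\langle\ell,x\rangle}\big)\Lambda(d\ell),\qquad x\in\mathbb R^n_+. \tag{5}$$

*If the graph of $M$ is connected, $\Lambda$ dominates a measure with positive density on $\mathbb R^n_{++}$.*

*Proof:* After changing signs, write $M+D_x=Y-E$, where $Y=\operatorname{diag}(M_{ii}+x_i)$ and $E$ is entrywise nonnegative with zero diagonal. The largest eigenvalue of $Y^{-1/2}EY^{-1/2}$ is less than one. By the Perron-Frobenius theorem, so is its spectral radius. Therefore, with $i_{r+1}=i_1$,

$$-\ln\det(M+D_x)=-\sum_i\ln(M_{ii}+x_i)+\sum_{r\ge2}\frac1r\sum_{i_1,\dots,i_r}\prod_{j=1}^r\frac{E_{i_ji_{j+1}}}{M_{i_ji_j}+x_{i_j}}.$$

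Each product is a nonnegative multiple of the Laplace transform of a product of gamma distributions, and the series converges at $x=0$. Subtract this identity from its value at $x=0$ and use

$$\ln(1+x_i/M_{ii})=\int_0^\infty(1-e^{-sx_i})e^{-M_{ii}s}\,\frac{ds}{s}.$$

This gives (5). In a connected graph some closed walk visits every vertex, and its term has a positive density on $\mathbb R^n_{++}$. □

## 4. Measures with Two Scales

We will detect a negative cycle by giving some symbols a very large mass. Partition the alphabet into nonempty sets $T$ and $U$. Define

$$F_\varepsilon(z,u)\triangleq\Phi(x),\qquad\text{where } x_T=z,\quad x_U=u/\varepsilon,$$

and

$$B_t(z)\triangleq tM_{UU}-t^2M_{UT}(tM_{TT}+D_z)^{-1}M_{TU}.$$

**Proposition 3** *Let $G$ be invertible and $q\in(0,2)$. At $(z,u)=\mathbf 1$, as $\varepsilon\downarrow0$, we have $\partial_z^\alpha\partial_u^\beta F_\varepsilon=O(\varepsilon^{-2})$ for all $\alpha,\beta$. If $|\alpha|\ge5$, then*

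$$\begin{aligned}\partial_z^\alpha\partial_u^\beta F_\varepsilon=c_q\int_0^\infty\partial_z^\alpha\partial_u^\beta\Big[&-\ln\det(tM_{TT}+D_z)-\varepsilon\operatorname{tr}(D_u^{-1}B_t)\\&+\frac{\varepsilon^2}{2}\operatorname{tr}\big((D_u^{-1}B_t)^2\big)\Big]t^{q-1}dt+O(\varepsilon^3),\end{aligned} \tag{6}$$

*and each of the three terms is absolutely integrable.*

*Proof:* Work on the box $[1/2,2]^n$, with $\varepsilon\le1$. By (3) and the chain rule, every derivative of order at least two is bounded by $C\int_0^\infty(1+\varepsilon t)^{-2}t^{q-1}dt=O(\varepsilon^{-q})$. Also $F_\varepsilon=O(\varepsilon^{-2})$, since $|f(s)|\le C(1+s^2)$. Taylor's formula then gives the same bound for first derivatives.

By (4) and the Schur determinant formula, up to terms independent of $(z,u)$,

$$L_t=-\ln\det(tM_{TT}+D_z)-\ln\det(D_u+\varepsilon B_t).$$

The matrix $B_t$ is a Schur complement of $tM+(D_z\oplus0)\succeq\lambda tI$, so $\lambda tI\preceq B_t\preceq tM_{UU}$. Set $W=(D_u+\varepsilon B_t)^{-1}$. Using $\|(tM_{TT}+D_z)^{-1}\|\le C/(1+t)$, we obtain, for every $\alpha$,

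$$\|\partial_z^\alpha B_t\|\le Ct(1+t)^{-|\alpha|},\qquad\|W\|\le C/(1+\varepsilon t).$$

Thus $\|\varepsilon W\partial_z^\alpha B_t\|\le C(1+t)^{-|\alpha|}$. Repeated differentiation of the inverse gives $\|\partial_z^\alpha\partial_u^\beta W\|\le C(1+t)^{-|\alpha|}$, uniformly for $\varepsilon\in[0,1]$.

For $r\geq 1$, the $r$th derivative of $-\ln\det(D_u+\varepsilon B_t)$ in $\varepsilon$ is $(-1)^r(r-1)!\operatorname{tr}((WB_t)^r)$. After applying $\partial_z^\alpha\partial_u^\beta$, it is bounded by $Ct^r(1+t)^{-|\alpha|}$. The derivative of $\ln\det(tM_{TT}+D_z)$ obeys the same bound with $r=0$. For $r\le3$ and $|\alpha|\ge5>q+3$, these bounds are integrable against $t^{q-1}$. Inserting the Taylor expansion in $\varepsilon$ into (3) proves (6). □

The coefficients in (6) will be Laplace transforms of signed densities. The next proposition finds a polynomial that isolates their negative part.

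**Proposition 4** *Let $g$ be continuous on $\mathbb R^2_{++}$, homogeneous of degree $h$, and negative somewhere, with $\int_0^1|g(s,1-s)|ds<\infty$. Let $Q_0\neq0$ be a homogeneous real polynomial with $2\deg Q_0+h+2>0$. Then some homogeneous polynomial multiple $Q$ of $Q_0$ satisfies*

$$\int_{\mathbb R^2_{++}}Q(\ell)^2e^{-|\ell|}g(\ell)\,d\ell<0.$$

*Proof:* If $Q$ has degree $d$, the integral equals $\Gamma(2d+h+2)\int_0^1Q(s,1-s)^2g(s,1-s)ds$. Choose a nonzero continuous function supported where $g(s,1-s)<0$. Approximate it uniformly on $[0,1]$ by a polynomial, homogenize that polynomial, and multiply by $Q_0$. A close enough approximation makes the integral negative. □

## 5. Structured Entropic Kernels

### 5.1. Background on Kernels

A symmetric kernel $K$ is pd if $\sum_{a,b}c_ac_bK(x_a,x_b)\ge0$ for all finite families of points and real coefficients. It is *strictly* pd if the sum is positive for distinct points and $c\ne0$. It is *conditionally* pd if the inequality holds whenever $\sum_ac_a=0$, and then $-K$ is called negative definite (nd).

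We use three standard facts.

- $K$ is conditionally pd if and only if $K(x,y)-K(x,x_0)-K(x_0,y)+K(x_0,x_0)$ is pd, where $x_0$ is any fixed point (Berg *et al.*, 1984).
- If $K$ is smooth and pd on an open set, so is $P(\partial_x)P(\partial_y)K$, for every real polynomial $P$. This follows by taking limits of finite differences.
- If $h$ is continuous on an open interval and $h((s+s')/2)$ is pd, then $h(s)=\int_{\mathbb R} e^{s\xi}m(d\xi)$ for a positive measure $m$ (Widder, 1934).

### 5.2. Weighted Jensen-Tsallis Kernels

**Definition 2 (weighted JT kernels relative to $G$)** *On $\mathbb R^n_+$ and $\mathbb R^n_+\setminus\{0\}$, respectively, define*

$$\widetilde k_q(x,y)\triangleq\Phi(x+y)-\Phi(x)-\Phi(y),\qquad k_q(x,y)\triangleq\frac{\widetilde k_q(x,y)}{(|x|+|y|)^q}.$$

Write $x=\omega_1p_1$ and $y=\omega_2p_2$ with $p_1,p_2\in\mathbb P^{n-1}$, and let $\pi_i=\omega_i/(\omega_1+\omega_2)$. By (1),

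$$k_q(x,y)=S_q^{I}(\pi)-\big[S_q^G(\pi_1p_1+\pi_2p_2)-\pi_1^qS_q^G(p_1)-\pi_2^qS_q^G(p_2)\big].$$

The bracket is the Jensen $q$-difference of $S_q^G$. For $G=I$ we therefore recover the kernels of Martins *et al.* (2008, Def. 3).

**Proposition 5** *For any $G$ and $q\ge0$, if $\widetilde k_q$ is pd, then so is $k_q$. If $G$ is balanced and $q\in(0,2)$, both kernels are pd. If, in addition, the graph of $M$ is connected, both are strictly pd on nonzero measures.*

*Proof:* The first claim is trivial for $q=0$. For $q>0$ it follows from

$$k_q(x,y)=\frac1{\Gamma(q)}\int_0^\infty e^{-s|x|}\,\widetilde k_q(x,y)\,e^{-s|y|}s^{q-1}ds,$$

which also preserves strictness. For balanced $G$, (2) and (5) give

$$\widetilde k_q(x,y)=c_q\int_0^\infty\!\!\int\big(1-e^{-\langle\ell,x\rangle/t}\big)\big(1-e^{-\langle\ell,y\rangle/t}\big)\Lambda(d\ell)\,t^{q-1}dt, \tag{7}$$

which is an inner product.

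Suppose that the graph is connected and that the quadratic form vanishes on distinct nonzero measures $x_a$. By Prop. 2, $\sum_ac_a(1-e^{-\langle\ell,x_a\rangle})=0$ on $\mathbb R^n_{++}$. Exponentials with distinct exponents are linearly independent, so $c=0$. □

### 5.3. Obstructions to Positive Definiteness

We begin with a differential test and a way of removing symbols.

**Proposition 6** *Let $P$ be a real polynomial.*

*(a) If $\widetilde k_q$ is pd and $P(0)=0$, then $P(\partial)^2\Phi\ge0$ on $\mathbb R^n_{++}$.*

*(b) If $k_q$ is pd and $P$ vanishes on the line $\mathbb R\mathbf 1$, then $P(\partial)^2(|x|^{-q}\Phi)\ge0$ on $\mathbb R^n_{++}$.*

*Proof:* Apply $P(\partial_x)P(\partial_y)$ to the kernel and evaluate on the diagonal. In (a), the terms $\Phi(x)$ and $\Phi(y)$ disappear. In (b), $P(\partial_y)$ annihilates every smooth function of $|y|$, so $\Phi(x)(|x|+|y|)^{-q}$ disappears, as does the symmetric term. □

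**Proposition 7** *Let $q\in(0,2)$, and suppose that*

$$\Phi(x+y)\ \text{ is conditionally pd on }\mathbb P^{n-1}, \tag{8}$$

*as is the case when $k_q$ is pd. Let $\Pi$ be the orthogonal projection onto $v_j^\perp$. Take any subalphabet whose vectors $\Pi v_i$ are nonzero and pairwise nonparallel. Then $\widetilde k_q$ is pd for the vectors $\Pi v_i/\|\Pi v_i\|$.*

*Proof:* By (1), condition (8) also holds on the measures of any fixed mass $N$. Take finitely many measures $x_a$ on the subalphabet. For large $N$, put

$$x_a^N=x_a+(N-|x_a|)e_j,\qquad A_a=\Sigma_{x_a}-|x_a|v_jv_j^T.$$

Then $\Sigma_{x_a^N+x_b^N}=2Nv_jv_j^T+A_a+A_b$. By first-order perturbation theory, its largest eigenvalue is $2N+v_j^T(A_a+A_b)v_j+O(1/N)$. The others tend to the eigenvalues of $\Pi\Sigma_{x_a+x_b}\Pi$ on $v_j^\perp$. Since $f$ is continuous, and $f'(N)/N$ and $f''(N)$ tend to zero,

$$\Phi(x_a^N+x_b^N)=f(2N)+f'(2N)\,v_j^T(A_a+A_b)v_j+\operatorname{tr}f(\Pi\Sigma_{x_a+x_b}\Pi)+o(1).$$

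The first two terms contribute nothing to a quadratic form with $\sum_ac_a=0$. The third is therefore conditionally pd on all measures on the subalphabet. Centering it at $x_0=0$ gives a pd kernel. Normalizing the vectors only rescales the coordinates. □

If $G$ is invertible, the Gram matrix of $(\Pi v_i)_{i\ne j}$ is the Schur complement of $G_{jj}$. Its inverse is $M$ with row and column $j$ removed. Thus *projection deletes vertex $j$ from the graph of $M$ and preserves all other edges and their signs*.

There are three configurations left to exclude.

**Proposition 8 (dependent triples)** *If $n=3$, $G$ has rank two, and $q\in(0,2)$, then $\widetilde k_q$ is not pd.*

*Proof:* The three matrices $v_iv_i^T$ form a basis of the real symmetric $2\times2$ matrices. We may therefore use linear coordinates in which

$$\Sigma_x=\begin{pmatrix}a_0+a_1&a_2\\a_2&a_0-a_1\end{pmatrix},\qquad\Phi=f(a_0+r)+f(a_0-r),\qquad r=\sqrt{a_1^2+a_2^2}.$$

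Take $x\in\mathbb R^3_{++}$ with $r>0$, and let $P(\partial)=\partial_{a_0}^2-\partial_{a_1}^2-\partial_{a_2}^2$. On functions of $(a_0,r)$, this operator is $\partial_{a_0}^2-\partial_r^2-r^{-1}\partial_r$. Hence $P(\partial)\Phi=-\Psi$, where

$$\Psi=\frac{f'(a_0+r)-f'(a_0-r)}r=\int_{-1}^1f''(a_0+sr)\,ds.$$

Since $(\partial_{a_0}^2-\partial_r^2)(r\Psi)=0$, we have $P(\partial)\Psi=r^{-1}\partial_r\Psi$. Integration by parts now gives

$$P(\partial)^2\Phi=-\frac12\int_{-1}^1(1-s^2)f^{(4)}(a_0+sr)\,ds.$$

This is negative, because $f^{(4)}(s)=q(q-2)(q-3)s^{q-4}>0$. Apply Prop. 6(a). □

**Proposition 9 (negative triangles)** *If $n=3$, $G$ is invertible, the graph of $M$ is a negative cycle, and $q\in(0,2)$, then $\widetilde k_q$ is not pd.*

*Proof:* Take $T=\{1,2\}$ and $U=\{3\}$. Set $a=|M_{12}|$, $b_i=|M_{i3}|$, and $y_i=tM_{ii}+z_i$. The cycle is negative, so $M_{12}M_{13}M_{23}=ab_1b_2>0$. Therefore $B_t=tM_{33}-t^2h_t$, with

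$$h_t(z)=\frac{b_1^2y_2+b_2^2y_1-2tab_1b_2}{y_1y_2-t^2a^2}.$$

Expand the reciprocal of the denominator as $\sum_{j\ge0}(ta)^{2j}(y_1y_2)^{-j-1}$, and use $y^{-j-1}=\int_0^\infty s^je^{-sy}ds/j!$. This gives

$$h_t(z)=\frac{b_1^2}{y_1}+\frac{b_2^2}{y_2}+\int_{\mathbb R^2_{++}}e^{-\langle\ell,z\rangle}\,t\,g_0(t\ell)\,d\ell, \tag{9}$$

where, with $\rho=\sqrt{\ell_1\ell_2}$,

$$g_0(\ell)=a\,e^{-M_{11}\ell_1-M_{22}\ell_2}\Big[\frac{b_1^2\ell_1+b_2^2\ell_2}{\rho}I_1(2a\rho)-2b_1b_2I_0(2a\rho)\Big].$$

Here $I_0$ and $I_1$ are the modified Bessel functions,

$$I_k(2s)=\sum_{j\ge0}\frac{s^{2j+k}}{j!(j+k)!}=\frac1\pi\int_0^\pi e^{2s\cos\theta}\cos(k\theta)\,d\theta.$$

These formulas show that $I_1<I_0$ and that $I_1(2s)/s\le I_0(2s)\le e^{2s}$ for $s>0$. Since $M_{11}\ell_1+M_{22}\ell_2-2a\rho\ge\lambda|\ell|$, we get $|g_0(\ell)|\le C(1+|\ell|)e^{-\lambda|\ell|}$.

On the ray $b_1^2\ell_1=b_2^2\ell_2$, the bracket in $g_0$ equals $2b_1b_2(I_1-I_0)(2a\rho)<0$. The density is thus negative along an entire ray, and averaging over scales cannot restore its sign. The average

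$$g(\ell)\triangleq\int_0^\infty t^{q+2}g_0(t\ell)\,dt$$

is continuous, homogeneous of degree $-q-3$, bounded on $|\ell|=1$, and negative on that ray.

Choose $Q$ by Prop. 4 with $Q_0=(\ell_1\ell_2)^2$. The operator $Q(\partial_z)^2$ has order at least eight and annihilates the first two terms of (9). By (6) and Fubini's theorem, at $(z,u)=\mathbf 1$,

$$\lim_{\varepsilon\downarrow0}\frac{Q(\partial_z)^2\partial_u^2F_\varepsilon}{2c_q\varepsilon}=\int_0^\infty t^{q+1}Q(\partial_z)^2h_t\,dt=\int Q(\ell)^2e^{-|\ell|}g(\ell)\,d\ell<0.$$

By Prop. 6(a), $\widetilde k_q$ is not pd. □

**Proposition 10 (longer negative cycles)** *If $n\ge4$, $G$ is invertible, the graph of $M$ is a single negative cycle through all symbols, and $q\in(0,2)$, then $k_q$ is not pd. Consequently, neither is $\widetilde k_q$.*

*Proof:* Number the vertices along the cycle. Change signs so that $M_{12}>0$ and all other edge entries are negative. Take $U=\{1,3\}$ and $T=\{2\}\cup J$, where $J=\{4,\dots,n\}$. Then $M_{TT}$ is block diagonal, and

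$$B_t=tM_{UU}-t^2(A+A'),\qquad A=\frac{M_{U2}M_{2U}}{tM_{22}+z_2},\qquad A'=M_{UJ}R'M_{JU},$$

where $R'=(tM_{JJ}+D_{z_J})^{-1}$. The Neumann series of $R'$ shows that all its entries are positive.

In (6), a derivative involving both $z_2$ and $z_4$ annihilates everything in the bracket except $\varepsilon^2t^4\operatorname{tr}(D_u^{-1}AD_u^{-1}A')$. Such a derivative of $F_\varepsilon$ is therefore $O(\varepsilon^2)$ when $|\alpha|\ge5$. In particular, at $\mathbf 1$ and for every $\beta$,

$$\partial_{z_2}^6\partial_{z_4}^6\partial_u^\beta F_\varepsilon=\varepsilon^2\partial_u^\beta V+O(\varepsilon^3),\qquad V(u)=\frac{a_1}{u_1^2}+\frac{a_3}{u_3^2}-\frac b{u_1u_3},$$

where $a_1,a_3$ are real constants and

$$b=-2c_q\int_0^\infty t^{q+3}\,(\partial_{z_2}^6A_{13})(\partial_{z_4}^6A'_{13})\,dt.$$

We have $b>0$, because

$$\partial_{z_2}^6A_{13}=\frac{6!\,M_{12}M_{23}}{(tM_{22}+z_2)^7}<0,\qquad\partial_{z_4}^6A'_{13}=6!\,M_{1n}M_{43}R'_{n4}(R'_{44})^6>0.$$

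Write $(u_1+u_3)^{-q}=\Gamma(q)^{-1}\int_0^\infty s^{q-1}e^{-s(u_1+u_3)}ds$. By convolution, $(u_1+u_3)^{-q}V(u)$ is the Laplace transform of

$$g(\ell_1,\ell_3)=\frac1{\Gamma(q)}\Big[a_1(\ell_1-\ell_3)_+\ell_3^{q-1}+a_3(\ell_3-\ell_1)_+\ell_1^{q-1}-\frac bq\min(\ell_1,\ell_3)^q\Big].$$

This function is homogeneous of degree $q$, integrable on the segment $\ell_1+\ell_3=1$, and negative on the diagonal. Prop. 4 gives a homogeneous multiple $Q$ of $\ell_1-\ell_3$ with

$$Q(\partial_u)^2\big[(u_1+u_3)^{-q}V\big]<0\quad\text{at }u=\mathbf 1. \tag{10}$$

Suppose that $k_q$ is pd. The polynomial $\ell_2^3\ell_4^3Q(\ell_1,\ell_3)$ vanishes on $\mathbb R\mathbf 1$. Also $|x|^{-q}=\varepsilon^qw_\varepsilon$, where $w_\varepsilon=(u_1+u_3+\varepsilon|z|)^{-q}$. Prop. 6(b) yields

$$Q(\partial_u)^2\partial_{z_2}^6\partial_{z_4}^6(w_\varepsilon F_\varepsilon)\ge0. \tag{11}$$

Expand (11) at $\mathbf 1$ by the Leibniz rule. If $r$ of the $z$-derivatives fall on $w_\varepsilon$, that factor is $O(\varepsilon^r)$.

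- For $r\ge5$, the term is $O(\varepsilon^{3})$ by the first claim of Prop. 3.
- For $1\le r\le4$, at least eight $z$-derivatives fall on $F_\varepsilon$, and they involve both $z_2$ and $z_4$. The term is again $O(\varepsilon^3)$.

After division by $\varepsilon^2$, the left side of (11) therefore tends to the left side of (10), a contradiction. □

The last obstruction concerns the entropic index. For $G=I$, Briët and Harremoës (2009) excluded Hilbert embeddings of the divergence for $q\in(2,3)$ and $q>7/2$.

**Proposition 11** *For every $G$ and every $q>2$, neither kernel is pd on $\mathbb P^{n-1}$.*

*Proof:* The two kernels are proportional on the simplex. Let $\theta=G_{12}^2<1$ and $p_s=\frac{1+s}2e_1+\frac{1-s}2e_2$, for $|s|<1$. The nonzero eigenvalues of $\Sigma_{p_s}$ are $(1\pm r)/2$, with $r^2=\theta+(1-\theta)s^2$. Setting $H(s)=(1+r)^q+(1-r)^q$, we have

$$(q-1)\widetilde k_q(p_s,p_{s'})=H\big(\tfrac{s+s'}2\big)-2^{-q}\big(H(s)+H(s')\big). \tag{12}$$

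The expression for $H$ is even in $r$, so it is holomorphic in $r^2\in\mathbb C\setminus[1,\infty)$. Thus $H$ is holomorphic on the strip $|\operatorname{Re}s|<1$.

If (12) is pd, so is $H''((s+s')/2)$. Widder's representation extends to the strip by analytic continuation and gives $|H''(i\tau)|\le H''(0)$. Hence $H(i\tau)=O(\tau^2)$ as $\tau\to\infty$. But with $\rho^2=(1-\theta)\tau^2-\theta$,

$$H(i\tau)=2\operatorname{Re}(1+i\rho)^q=2\rho^q\cos\tfrac{q\pi}2+2q\rho^{q-1}\sin\tfrac{q\pi}2+O(\rho^{q-2}).$$

This forces $\cos(q\pi/2)=0$ and $q-1\le2$, so $q=3$.

For $q=3$, (12) equals $c+(1-\theta)[\frac34(s^2+s'^2)+3ss']$ for a constant $c$. Applying $(1-N\partial_s^2)(1-N\partial_{s'}^2)$ at the origin gives $c-3N(1-\theta)$, which is negative for large $N$. □

### 5.4. The Classification

**Proposition 12 (main result)** *Let $G$ be the Gram matrix of $n\ge2$ pairwise nonparallel real unit vectors, and let $q\ge0$.*

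*(i) The kernel $\widetilde k_q$ is pd if and only if one of the following holds:*

- *$q=0$ and $G$ is invertible;*
- *$0<q<2$ and $G$ is balanced;*
- *$q=2$.*

*(ii) In each of these cases $k_q$ is pd. If $G$ is balanced or has rank at least four, $k_q$ is pd in no other case.*

*(iii) Let $G$ be balanced and $0<q<2$. Then $\widetilde k_q$ is strictly pd on nonzero measures if and only if the graph of $M$ is connected. In that case $k_q$ is strictly pd too.*

*Proof:* Prop. 11 settles $q>2$. For $q=2$, the kernel $\widetilde k_2(x,y)=2\operatorname{tr}(\Sigma_x\Sigma_y)$ is pd, and so is $k_2$ by Prop. 5.

For $q=0$, both kernels equal $\operatorname{rank}\Sigma_x+\operatorname{rank}\Sigma_y-\operatorname{rank}\Sigma_{x+y}$. If $G$ is invertible, this counts the symbols in both supports and is pd. Otherwise, take a minimal linearly dependent subalphabet $Z$, of size $m\ge3$. Give coefficient $1$ to each $e_i$ with $i\in Z$, and coefficient $-1$ to $\sum_{i\in Z}e_i$. The quadratic form equals $m-2m+(m-1)=-1$.

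Now let $0<q<2$. Sufficiency is Prop. 5. For necessity, suppose that $G$ is not balanced. Suppose also that $\widetilde k_q$ is pd, or that $k_q$ is pd and $G$ has rank at least four. In both cases $k_q$ is pd and (8) holds. Prop. 7 may then be applied repeatedly, since its conclusion implies (8) for the new alphabet.

*Singular $G$.* Take a minimal dependent subalphabet, of size $m\ge3$. If $m\ge4$, projecting along one of its members gives a minimal dependent family of size $m-1$. Repeating this reaches a dependent triple with $\widetilde k_q$ pd, contrary to Prop. 8.

If $m=3$ and $G$ has rank at least three, project along a vector $v_j$ outside the plane of the triple. The projection is injective on that plane, so the same contradiction follows. If $G$ has rank two, then $\widetilde k_q$ is pd by assumption, and we restrict it directly to the triple.

*Invertible $G$.* Take a shortest negative cycle, which has no chord. If it omits some symbols, delete them one at a time by Prop. 7. The remaining alphabet has $\widetilde k_q$ pd, contrary to Prop. 9 or Prop. 10.

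If the cycle contains every symbol and $n\ge4$, Prop. 10 applies directly. If $n=3$, then $\widetilde k_q$ is pd by assumption, contrary to Prop. 9. This proves (i) and (ii).

For (iii), the connected case is Prop. 5. If $i$ and $j$ lie in different components, then $M$ and $G$ are block diagonal, and $\Phi$ is a sum over the blocks. Hence $\widetilde k_q(e_i+e_j,\cdot)=\widetilde k_q(e_i,\cdot)+\widetilde k_q(e_j,\cdot)$, which rules out strictness. □

## 6. Examples and Consequences

**Unrelated symbols** For $G=I$, both kernels are pd exactly for $q\in[0,2]$. Extending the range of $k_q$ from $[0,1]$ needs only the elementary first step of Prop. 5. Prop. 11 shows that neither range can be extended further.

**Symbols on a graph** Let $\mathcal L$ be the Laplacian of a graph with nonnegative edge weights, such as a word similarity graph. For $\eta>0$, the regularized Laplacian kernel $(I+\eta\mathcal L)^{-1}$ (Smola & Kondor, 2003), scaled to unit diagonal, is balanced. If the graph is connected, both JT kernels are strictly pd for all $q\in(0,2)$.

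**Trees and the real line** Let $G_{ij}=e^{-d(i,j)}$, where $d$ is the path metric of a tree with positive edge lengths. The off-diagonal entries of $M$ are $-G_{ij}/(1-G_{ij}^2)$ on edges and zero elsewhere, so $G$ is balanced. In particular, with the Laplace similarity $e^{-|s-s'|}$ and $q\in(0,2)$, both kernels are strictly pd on the nonzero finitely supported measures on $\mathbb R$.

**Gaussian similarity** Consider three symbols with positive similarities and invertible $G$. Then $M_{13}\det G=G_{12}G_{23}-G_{13}$, and similarly for the other pairs. If $G_{13}<G_{12}G_{23}$, then $M_{13}>0$ while $M_{12},M_{23}<0$, so the triangle is negative. With the Gaussian similarity $e^{-\|s-s'\|^2/\eta}$, this happens whenever three symbols form an obtuse angle. On any alphabet containing such a triple, $\widetilde k_q$ fails to be pd at every bandwidth and every $q\in(0,2)$.

**Jensen-Tsallis divergences** Let $q\in(0,2)$. By (1), the divergence

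$$S_q^G\Big(\frac{p_1+p_2}2\Big)-\frac{S_q^G(p_1)+S_q^G(p_2)}2$$

is nd on $\mathbb P^{n-1}$ exactly when (8) holds. It is therefore a squared Hilbertian distance for every balanced $G$. For $q=1$, this is the representation Jensen-Shannon divergence of Hoyos-Osorio and Sanchez-Giraldo (2023).

The necessity proof used only (8), except when $G$ has rank two or the graph of $M$ is a single cycle through all symbols. Outside these two cases, the divergence is thus nd if and only if $G$ is balanced. Three coplanar vectors and a fourth orthogonal to them show that it is not nd on real $3\times3$ density matrices, for any $q\in(0,2)$. Together with Prop. 8, this extends both parts of Zhang (2026, Thm. 1.6) from $q=1$ to the whole interval.

## 7. Conclusion

Positive definiteness of the weighted Jensen-Tsallis kernel extends from unrelated symbols to all balanced similarity matrices, and for $q\in(0,2)$ to no others. In particular, if $\widetilde k_q$ is pd at one index in $(0,2)$, it is pd at every index in $[0,2]$. The criterion can be checked by inverting $G$ and inspecting signs, and (7) gives a feature map.

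We have not decided whether $k_q$ can be pd, with $q\in(0,2)$, for an unbalanced $G$ of rank two or three. The necessity proof also uses real signs, so complex Gram matrices remain to be classified.
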